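# Optimal Rates for Learning Realizable Transformation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a utility function $u$ can be learned from $n$ noiseless observations $Y=h(u(X))$ when the increasing transformation $h$ is unknown. Van Belle et al. (2011) showed that their MINLIP estimator is consistent for linear utilities. We supplement MINLIP with linear constraints expressing that $h$ has smoothness $r$, and prove that the resulting quadratic program is minimax optimal, up to constant factors, for every real $r\ge1$. A linear utility is recovered at the rate $n^{-(r+1)}(\log n)^{1-\lfloor r\rfloor}$. For a utility of Sobolev smoothness $s>d/2+1$ in $d$ covariates, the probability of misranking a pair away from the extreme quantiles has order $(n^{r+1}(\log n)^{\lfloor r\rfloor-1})^{-s/(s+d)}$ if $r<s/d$, and $n^{-s/d}$ otherwise. When $r>1$ and the utility is linear or has smoothness $s>d$, every method using only the order of the outcomes is slower by a power of $n$.

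**Keywords:** transformation models, ranking, minimax rates, kernel methods, divided differences

## 1. Introduction

Transformation models give a common description of preference learning, ordinal regression and survival analysis. A utility function $u$ orders the instances, and an increasing function $h$ places them on the scale of the outcome. Van Belle et al. (2011) proposed to learn $u$ by minimizing the Lipschitz constant of $h$, which leads to a convex program called MINLIP.

Their main theoretical result (Lemma 2 of that paper) concerns noiseless data and a linear utility. It states that MINLIP identifies the true direction if the observations are sufficiently rich, and if $h$ attains its Lipschitz constant and is nearly linear where it does so. It gives no rate in $n$ and does not cover the kernel version of the method. Pelckmans (2011) proved approximate consistency for monotone Wiener systems, and Dai, Pelckmans, and Bai (2015) gave conditions on the inputs for identifiability and convergence.

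Rates are available in neighbouring settings. For noiseless ranking with a class of finite VC dimension, Clémençon, Lugosi, and Vayatis (2008, Section 5.2) bound the risk by $O(\log n/n)$. Wang et al. (2024) obtain the excess risk $n^{-s/(2s+d)}\log^3n$ for Hölder utilities in a more general, noisy transformation model. If $h$ is known, a Sobolev utility can be recovered in $L^1$ at the optimal rate $n^{-s/d}$ (Krieg and Sonnleitner, 2024).

The present paper finds the exact order of the minimax error in the noiseless problem, as a function of the smoothness of both components (Table 1).

| Utility | Criterion | Minimax rate |
|---|---|---|
| linear | error in direction | $n^{-(r+1)}(\log n)^{1-\lfloor r\rfloor}$ |
| $H^s$, $r<s/d$ | trimmed ranking risk | $(n^{r+1}(\log n)^{\lfloor r\rfloor-1})^{-s/(s+d)}$ |
| $H^s$, $r\ge s/d$ | trimmed ranking risk | $n^{-s/d}$ |

*Table 1: Rates for a transformation of smoothness $r\ge1$. Each is attained by program (2) and has a matching lower bound.*

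The rates are governed by clusters of observations with almost equal outcomes. A divided difference over a cluster nearly eliminates $h$, although the covariates in the cluster may be far apart. Matching observations to remove an unknown link is familiar in econometrics, see, for example, Ahn et al. (2018). Here the clusters can be nested over many scales, which produces the logarithmic gain for $r\ge2$. The lower bounds use a random transformation which hides all further information.

Section 2 defines the models. Section 3 presents the estimator and the results, and Section 4 concludes. The longer proofs are in the Appendices.

## 2. Transformation Models and Their Risk

Throughout, $d\ge2$, $\Omega=[0,1]^d$, $r\ge1$, $k=\lceil r\rceil$ and $q=\lfloor r\rfloor$. The data are $n$ i.i.d. copies of $(X,Y)$, where

$$Y=h(u(X)).\tag{1}$$

We fix a bound $K\ge1$. For the lower bounds, $K$ must exceed a constant depending on $d$, $r$ and the kernel. Positive constants $c,C$ may change from line to line, and depend only on $d,r,K$, the kernel, and the parameters $s,\eta$ below. The symbol $\asymp$ denotes equality up to such constants.

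**Definition 1 (Smooth Transformation)** *A univariate function $g$ is $C^r$ with constant $K$ if its derivatives of orders $1,\dots,k-1$ are bounded by $K$ and*

$$|g^{(k-1)}(y)-g^{(k-1)}(y')|\le K|y-y'|^{r-k+1}.$$

*The class $\mathcal T_r$ consists of the increasing bijections $h:\mathbb R\to\mathbb R$ such that $h$ and $g=h^{-1}$ are $K$-Lipschitz and $g$ is $C^r$ with constant $K$.*

Utilities belong to a reproducing kernel Hilbert space with norm $\|\cdot\|$. We use either the linear kernel, or a kernel whose space is $H^s(\Omega)$ with an equivalent norm, such as a Matérn kernel. Here $s>d/2+1$ is real.

**Definition 2 (Model Classes)** *Both classes consist of models (1) with $h\in\mathcal T_r$.*

1. *In $\mathcal L_r$, $u(x)=w_0^Tx$ with $\|w_0\|_2=1$, and $X$ has a density on $\mathbb R^d$ which is at least $1/K$ on $\Omega$.*
2. *In $\mathcal P_{r,s}$, $u\in H^s(\Omega)$ with $\|u\|\le K$, $X$ has a density on $\Omega$ between $1/K$ and $K$, and $u(X)$ has a density bounded by $K$.*

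Utilities in $\mathcal P_{r,s}$ may have critical points and disconnected level sets.

**Definition 3 (Ranking Risk)** *For independent observations $(X,Y)$ and $(X',Y')$, let*

$$\mathcal R(f)=P\big((f(X)-f(X'))(Y-Y')\le0\big),$$

*which is one minus the concordance. Let $\Phi$ be the distribution function of $u(X)$, and fix $0<\eta\le1/4$. The trimmed risk $\mathcal R_\eta(f)$ omits the pairs for which $\Phi(u(X))$ and $\Phi(u(X'))$ are both below $\eta$ or both above $1-\eta$.*

## 3. MINLIP of Order $r$: An Optimal Convex Approach

This Section introduces the estimator, and then treats linear and non-linear utilities in turn.

### 3.1 The Estimator

Ties have probability zero, so we can sort the data as $Y_{(1)}<\dots<Y_{(n)}$. For $i_0<\dots<i_k$, define the divided difference

$$f[i_0,\dots,i_k]=\sum_{j=0}^k\frac{f(X_{(i_j)})}{\prod_{l\ne j}(Y_{(i_j)}-Y_{(i_l)})}.$$

The estimate $\hat f$ solves

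$$\begin{array}{ll}\min\limits_{f,\,M\ge0}&\frac12\|f\|^2+\frac12M^2\\[2pt]\text{s.t.}&\begin{cases}f(X_{(i)})-f(X_{(i-1)})\ge Y_{(i)}-Y_{(i-1)},&i=2,\dots,n,\\ \big|f[i_0,\dots,i_k]\big|\le M\,(Y_{(i_k)}-Y_{(i_0)})^{r-k},&i_0<\dots<i_k.\end{cases}\end{array}\tag{2}$$

For $r=1$ we omit $M$ and the second group of constraints, so that (2) is exactly the realizable MINLIP of Van Belle et al. (2011).

By the representer theorem, (2) is a quadratic program of polynomial size. For integer $r$ it needs only $O(n)$ constraints, because every divided difference is a convex combination of those on consecutive nodes (de Boor, 2005).

Suppose that $\gamma$ is $C^r$ with constant $K$ and $y_0<\dots<y_k$. Divided differences of order $k-1$ on these nodes are values of $\gamma^{(k-1)}/(k-1)!$ in $[y_0,y_k]$. Hence the one of order $k$ satisfies

$$|\gamma[y_0,\dots,y_k]|\le K(y_k-y_0)^{r-k}.\tag{3}$$

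Since $u(X_i)=g(Y_i)$, the pair $(Ku,K^2)$ is feasible in (2). Call $f$ *admissible* if $\|f\|\le2K^2$ and $f$ satisfies the constraints with $M=2K^2$. Then $\hat f$ is admissible. The estimator does not need to know $K$.

### 3.2 The Linear Case

Write $\hat f(x)=\hat w^Tx$ and $\bar w=\hat w/\|\hat w\|_2$. An elementary argument shows that consistency alone needs no regularity of $h$.

**Proposition 1 (Consistency)** *Let the outcomes $Y_i=h(w_0^TX_i)$ be distinct, with $\|w_0\|_2=1$ and $h$ strictly increasing. Suppose that each point of some ball of radius $\rho$ is within $\epsilon<\rho$ of an observation. Then MINLIP satisfies $\|\bar w-w_0\|_2\le2\epsilon/\rho$.*

**Proof** Suppose that $D=\|w_0-\bar w\|_2>2\epsilon/\rho$, and put $e=(w_0-\bar w)/D$. Then $w_0^Te=-\bar w^Te=D/2$. Let $x$ be the centre of the ball, and take $X_i,X_j$ within $\epsilon$ of $x+\rho e$ and $x-\rho e$. Then $w_0^T(X_i-X_j)>0>\bar w^T(X_i-X_j)$, which contradicts the constraints. ∎

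For random covariates this gives the rate $(\log n/n)^{1/d}$. The true rate is much faster.

**Theorem 1 (Linear Utilities)** *Let $\varepsilon_n=n^{-(r+1)}(\log n)^{1-q}$. For every $\lambda\ge1$, the solution of (2) satisfies*

$$\limsup_{n\to\infty}\ \sup_{\mathcal L_r}P\big(\|\bar w-w_0\|_2>C\lambda\varepsilon_n\big)\le C\lambda^{-1/2}.$$

*Conversely, for large $n$, every estimator $\tilde w$ satisfies $\sup_{\mathcal L_r}P(\|\tilde w-w_0\|_2\ge c\varepsilon_n)\ge1/4$.*

### 3.3 The Non-linear Case

**Theorem 2 (Sobolev Utilities)** *Let*

$$\delta_n=\begin{cases}\big(n^{r+1}(\log n)^{q-1}\big)^{-s/(s+d)},&r<s/d,\\ n^{-s/d},&r\ge s/d.\end{cases}$$

*For large $n$, with the infimum taken over all estimators,*

$$c\delta_n\le\inf_{\tilde f}\sup_{\mathcal P_{r,s}}E\,\mathcal R_\eta(\tilde f)\le\sup_{\mathcal P_{r,s}}E\,\mathcal R_\eta(\hat f)\le C\delta_n.$$

*The upper bound also holds for the expected supremum of $\mathcal R_\eta(f)$ over all admissible $f$.*

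The upper bounds of both theorems are proved in Appendix A, and the lower bounds in Appendix B. Appendix C removes the trimming for the original MINLIP when the utility increases in each covariate.

**Corollary 1 (Full Concordance)** *Consider the models in $\mathcal P_{1,s}$ with $\partial_ju\ge1/K$ for all $j$. Their minimax value of $E\mathcal R$ has order $n^{-a}$, where $a=\min\{s/d,\,2s/(s+d)\}$, and MINLIP attains it.*

### 3.4 Comparison with Rank Based Methods

RankSVM (Herbrich, Graepel, and Obermayer, 2000), maximum rank correlation (Han, 1987) and Cox's partial likelihood use the outcomes only through their order. Such methods cannot profit from a smooth transformation.

**Corollary 2 (Limits of Ranks)** *An estimator depending only on the covariates and the order of the outcomes obeys the lower bounds of Theorems 1 and 2 with $r=1$, even if $h$ is restricted to be the identity.*

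**Proof** Neither the law of the estimator nor its loss depends on $h$. Its worst case over $\mathcal T_1$ therefore equals its worst case for the identity. ∎

### 3.5 Censored Outcomes

Suppose that the observations and their censoring indicators are i.i.d., and that an outcome is uncensored with probability at least $1/K$ given $X$. The upper bounds of Theorems 1 and 2 then hold for (2) solved on the uncensored observations. Indeed, Appendix A uses the sample only through a Poisson subsample of intensity at least $cn$ on $\Omega$, and the uncensored observations supply one.

## 4. Conclusions

This paper replaced the consistency statement for MINLIP by matching upper and lower bounds, for linear and Sobolev utilities and for transformations of every smoothness $r\ge1$. For Sobolev utilities, the rate $n^{-s/d}$ available for a known transformation is retained exactly when $r\ge s/d$. Like the original result, the theorems concern noiseless outcomes. The dimension is fixed, and the smoothness parameters are supplied to the estimator.

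## Appendix A. Upper Bounds

Let $V(\theta)$ be the probability that a product of $q$ independent uniform variables on $[0,1]$ is at most $\theta$. Thus $V(\theta)=1$ for $\theta\ge1$, and

$$V(\theta)=\theta\sum_{j=0}^{q-1}\frac{\log^j(1/\theta)}{j!}\quad(\theta<1),\qquad V(\lambda\theta)\le\lambda V(\theta)\quad(\lambda\ge1,\ \theta>0).\tag{4}$$

Until Subsection A.5 we work in $\mathcal P_{r,s}$, take $n$ large, and set

$$\theta=n^r\delta_n,\qquad m=nV(\theta)\asymp\delta_n^{-d/s}.\tag{5}$$

For the last relation, note that $\theta\ge1$ if $r\ge s/d$, while $\log(1/\theta)\asymp\log n$ otherwise. The density assumptions give, for every interval $I$,

$$\operatorname{vol}\{x\in\Omega:u(x)\in I\}\le C|I|.\tag{6}$$

We use two standard facts about Sobolev spaces on cubes, valid in every dimension (Runst and Sickel, 1996; Dupont and Scott, 1980).

- **(S1)** For $t>d/2$, the space $H^t$ embeds in $C^{t'}$ when $t'<t-d/2$. Its elements are bounded multipliers on $H^{t'}$ for $0\le t'\le t$. If $v\in H^t$ and $|v|\ge c$, then $1/v\in H^t$, with norm controlled by $c$ and $\|v\|_{H^t}$.
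- **(S2)** On a cube $Q$ of side $b$, each $v\in H^s$ is uniformly within $Cb^{s-d/2}|v|_{H^s(Q)}$ of a polynomial of degree below $s$. The squared seminorms over disjoint cubes sum to at most $C\|v\|_{H^s}^2$.

### A.1 Averaging over Level Sets

Fix a level $z_*$ with $\eta\le\Phi(z_*)\le1-\eta$.

**Lemma 1 (Reference Box)** *After a permutation of the coordinates, there is a cube $A\subset\Omega$ on which $\psi(x)=(u(x),x_2,\dots,x_d)$ is bi-Lipschitz with constant $C$. Its image contains $J\times\Xi$, where $J=[z_*-\tau,z_*+\tau]$, $\Xi$ is a cube of side $\tau$, and $\tau>0$ is a constant. For $f\in H^s(\Omega)$, the function*

$$G(z)=\frac1{|\Xi|}\int_\Xi f(\psi^{-1}(z,\xi))\,d\xi,\qquad z\in J,$$

*has an extension with $\|G\|_{H^s(\mathbb R)}\le C\|f\|$.*

**Proof** Take a concentric cube $\Omega'$, at a constant distance from $\partial\Omega$, with $P(X\notin\Omega')\le\eta/2$. Both $\{u\le z_*\}$ and $\{u>z_*\}$ have volume at least $\eta/(2K)$ in $\Omega'$. Put $v_t=\min\{1,(u-z_*)_+/t\}$. For small $t>0$, the $L^1$ Poincaré inequality and (6) give

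$$c\le\int_{\Omega'}|\nabla v_t|\le C\max\{|\nabla u(x)|:x\in\Omega',\ z_*\le u(x)\le z_*+t\}.$$

Letting $t\to0$, we find $x_*\in\Omega'$ with $u(x_*)=z_*$ and $|\nabla u(x_*)|\ge c$. By (S1), $\nabla u$ has a bounded Hölder norm. So one partial derivative, say the first, satisfies $|\partial_1u|\ge c$ on a cube $A$ of constant size centred at $x_*$. This gives the claims about $\psi$.

We next show that $\|v\|_{H^t(\psi(A))}\le C\|v\circ\psi\|_{H^t(A)}$ for $0\le t\le s$. For $t<1$, this is a bi-Lipschitz change of variables in the integrals defining the norm. The step from $t\le s-1$ to $t+1$ follows from

$$(\nabla v)\circ\psi=(D\psi)^{-T}\nabla(v\circ\psi),$$

because by (S1) the entries of $(D\psi)^{-1}$ lie in $H^{s-1}(A)$ and multiply $H^t(A)$ boundedly. Take $v=f\circ\psi^{-1}$. Averaging over $\xi$ is bounded from $H^s(J\times\Xi)$ to $H^s(J)$, directly for integer orders and by interpolation otherwise. Finally apply a bounded extension operator. ∎

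As $s>2$ and $d\ge2$, (S1) in dimension one shows that $G$ has bounded Hölder norms of all orders up to $\max\{3/2,s/d\}$. Define

$$\chi(z)=\big(1-(z-z_*)^2/\tau^2\big)_+^{\lceil s\rceil},\qquad F=\chi(u)\,\big(f-G(u)\big).$$

Let $\mathcal F$ be the class of these functions for $\|f\|\le2K^2$. It is uniformly bounded and does not depend on the sample. Each $F\in\mathcal F$ satisfies

$$\int_\Xi F(\psi^{-1}(z,\xi))\,d\xi=0,\qquad z\in J.\tag{7}$$

Our aim is to bound $\|F\|_1=\int_\Omega|F|$ when $f$ is admissible.

### A.2 A Sampling Inequality

Let $e_Q(F)$ be the uniform distance on $Q$ from $F$ to the polynomials of degree at most $2s^2$.

**Lemma 2 (Local Approximation)** *For $F\in\mathcal F$ and every dyadic $b\le1$, the dyadic cubes of side $b$ satisfy $\sum_Qb^de_Q(F)^2\le Cb^{2s}$.*

**Proof** By (S2), the analogous bound holds for $f$ and $u$ with degree below $s$. Let $p_Q$ be the best such approximation to $u$ on $Q$. Its error is also at most $Cb$, since $u$ is Lipschitz.

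Assign $Q$ to the integer $l$ if the value of $u$ at its centre lies in $[lb,(l+1)b)$. Then $u(Q)$ and $p_Q(Q)$ lie in $I_l=[lb-Cb,lb+Cb]$. By (S2) in dimension one, there is a polynomial $P_l$ of degree below $s$ with

$$\sup_Q|G(u)-P_l(p_Q)|\le C\sup_Q|u-p_Q|+Cb^{s-1/2}|G|_{H^s(I_l)}.$$

By (6), the cubes assigned to $l$ have total volume at most $Cb$. The intervals $I_l$ have bounded overlap. Squaring and summing gives the bound for $G(u)$, with degree below $s^2$. The same argument applies to $\chi(u)$. For differences and products of bounded functions, approximation errors add up to a constant factor. ∎

The next lemma bounds an offset Rademacher average in the spirit of Liang, Rakhlin, and Sridharan (2015), with an $L^1$ offset. We adapt the cubes to the sample to avoid a logarithmic loss, as Krieg and Sonnleitner (2024) do, here by a Calderón–Zygmund stopping rule.

**Lemma 3 (Offset Bound)** *Let $(x_I,a_I)$ be finitely many independent pairs with $x_I\in\Omega$ and $|a_I|\le C$. Suppose that $\sum_IP(a_I\ne0,\,x_I\in B)\le Cm\operatorname{vol}(B)$ for all Borel sets $B$. Let $\sigma_I$ be independent random signs and $\nu(F)=m^{-1}\sum_I\sigma_Ia_IF(x_I)$. For every constant $\alpha>0$,*

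$$E\sup_{F\in\mathcal F}\big(\nu(F)-\alpha\|F\|_1\big)\le C_\alpha m^{-s/d}.$$

**Proof** Let $b_0$ be dyadic with $1\le mb_0^d<2^d$, and consider dyadic cubes of side $b\ge b_0$. Call $Q$ *bad* if $|\nu(p1_Q)|>\alpha\int_Q|p|$ for some polynomial $p$ of degree at most $2s^2$.

By equivalence of norms, a bad cube has a rescaled monomial $p$, with $|p|\le1$ on $Q$, for which $|m\nu(p1_Q)|>cmb^d$. This is a sum of independent, centred, bounded variables with total variance at most $Cmb^d$. Bernstein's inequality gives

$$P(Q\text{ is bad})\le Ce^{-cmb^d}.$$

Put $A_Q=\alpha+b^{-d}|\nu|(Q)$. The moments of a sum of independent Bernoulli variables give $EA_Q^4\le C$.

By Cauchy–Schwarz, the event that $\Omega$ is bad contributes at most $Ce^{-cm}$. Otherwise start from $\Omega$, and split a cube whenever its side exceeds $b_0$ and none of its children is bad. The terminal cubes partition $\Omega$, and none is bad. A given cube of side $b$ is terminal with probability at most $Ce^{-cmb^d}$; for $b=b_0$ this is trivial.

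On a terminal cube, replacing $F$ by its best polynomial approximation gives

$$\nu(F1_Q)\le\alpha\int_Q|F|+b^dA_Qe_Q(F).$$

By Lemma 2, the last terms for cubes of side $b$ sum to at most

$$Cb^s\Big(\sum_Qb^dA_Q^2\,1\{Q\text{ terminal}\}\Big)^{1/2}.$$

This does not depend on $F$ and has expectation at most $Cb^se^{-cmb^d}$. The sum over dyadic $b\ge b_0$ is at most $Cm^{-s/d}$. ∎

### A.3 Clusters of Outcomes

**Poisson subsamples.** Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $n/2$. Then $P(N>n)\le e^{-cn}$, and $X_1,\dots,X_N$ is a Poisson process with intensity at least $n/(2K)$ on $\Omega$. For a small constant $c_0$, random marking extracts from it two independent Poisson processes:

- $\Pi_0$, with intensity $c_0n\,dx$ on $\Omega$;
- $\Pi_1$, on $\psi^{-1}(J\times\Xi)$, with intensity $c_0n\,dy\,d\xi$ in the bi-Lipschitz coordinates $(y,\xi)=(h(u(x)),x_2,\dots,x_d)$.

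**Active bins.** Define

$$S=\{v\in(0,1]^k:\ 2v_j\le v_{j+1}\text{ for }j<k,\ \ v_1\cdots v_q\le\theta\}.$$

Clearly $\operatorname{vol}(S)\le V(\theta)$. Conversely, take any $v\in(0,1]^k$ with $v_1\cdots v_q\le\theta$. Sorting its coordinates and multiplying the $j$th by $2^{j-k}$ gives a point of $S$. Hence $\operatorname{vol}(S)\asymp V(\theta)$.

A *bin* is an interval $I=[l/n,(l+1)/n)$ inside $h(J)$, at distance at least $2/n$ from its endpoints. Put $I^+=I\cup(I+1/n)$. Call $I$ *active* if

1. $\Pi_0$ has exactly one point $x_0$ with outcome $y_0\in I$;
2. $\Pi_1$ has exactly $k$ points $x_1,\dots,x_k$ with outcomes in $I^+$, say $y_1<\dots<y_k$;
3. the vector with coordinates $v_j=n(y_j-y_0)$ belongs to $S$.

Restrict attention to one parity of $l$. The configurations of different bins are then independent.

On the active configurations, the joint density of $x_0$ and $(y_j,\xi_j)_{j=1}^k$ is $(c_0n)^{k+1}e^{-\mu_I}$, where $0\le\mu_I\le C$ by (6). Integrating out the other variables, and using (6) again when $j\ge1$, gives the following on the event that $I$ is active.

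- **(a)** The point $x_0$ has sub-probability density $\asymp n\operatorname{vol}(S)\asymp m$ on $\{h(u)\in I\}$.
- **(b)** Each $x_j$, $j\ge1$, has sub-probability density at most $Cm$, supported in $\{h(u)\in I^+\}$.
- **(c)** Given $x_0,y_1,\dots,y_k$, each $\xi_j$ is uniform on $\Xi$.

**Cluster functionals.** Let $\ell_j=\prod_{1\le i\le k,\,i\ne j}v_i/(v_i-v_j)$. These are the Lagrange weights for evaluation at $y_0$ from the nodes $y_1,\dots,y_k$. For an active bin define

$$\Lambda_IF=F(x_0)-\sum_{j=1}^k\ell_j\frac{\chi(u(x_0))}{\chi(u(x_j))}F(x_j),$$

and put $\Lambda_IF=0$ otherwise. All coefficients are bounded. Indeed, $|\ell_j|\le2^k$ by the definition of $S$, and the distances of $y_0$ and $y_j$ to the endpoints of $h(J)$ are comparable.

Set

$$T(F)=\frac1m\sum_I(\Lambda_IF)_+,\qquad\bar T(F)=E\,T(F),$$

where the expectation is for fixed $F$. By (c) and (7), the conditional mean of $\Lambda_IF$ on an active bin is $F(x_0)$. Jensen's inequality and (a) give

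$$\bar T(F)\ge c\sum_I\int_{\{h(u)\in I\}}F_+.\tag{8}$$

**Effect of the constraints.** We claim that, if $N\le n$ and $f$ is admissible,

$$\Lambda_IF\le C\theta n^{-r}.\tag{9}$$

With $\gamma=G\circ g$, an active bin satisfies

$$\Lambda_IF=\chi(u(x_0))\Big\{\Big[f(x_0)-\sum_j\ell_jf(x_j)\Big]-\Big[\gamma(y_0)-\sum_j\ell_j\gamma(y_j)\Big]\Big\}.$$

By Newton's formula, each bracket is a divided difference of order $k$ multiplied by $\prod_{j=1}^k(y_0-y_j)$. For $r>1$, the second group of constraints in (2) bounds the first bracket in absolute value by

$$Cn^{-r}v_1\cdots v_k\,v_k^{r-k}\le Cn^{-r}v_1\cdots v_q\le C\theta n^{-r}.$$

For $r=1$, the first bracket is $f(x_0)-f(x_1)\le0$.

If $r<s/d$, then $\gamma$ is $C^r$ with constant $C$, and (3) bounds the second bracket in the same way. If $r\ge s/d$, then $\gamma$ is $C^{r'}$ with $r'=\max\{1,s/d\}\le r$. The bounded weights $\ell_j$ reproduce its Taylor polynomial of degree $\lceil r'\rceil-1$. The second bracket is therefore at most $Cn^{-r'}\le C\delta_n=C\theta n^{-r}$ in absolute value. This proves (9).

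**Both signs.** Repeat the construction with the reference outcomes below $y_0$ and with $-F$ in place of $F$. Together with the two parities, this gives four statistics $T$. Let $B$ be the set of points of $\Omega$ whose outcome lies in no bin. Let $N_*$ be the total number of active bins in the four families, so that $EN_*\le Cm$ by (a). From (8) and (9),

$$\|F\|_1\le C_1\sum_T\bar T(F)+\int_B|F|,\qquad\sum_TT(F)\le C\theta n^{-r}\frac{N_*}m.\tag{10}$$

The first inequality holds on all of $\mathcal F$. The second holds for admissible $f$ when $N\le n$.

### A.4 The Upper Bound of Theorem 2

**The $L^1$ error.** Put $\alpha=1/(8C_1)$ and

$$W_T=\sup_{F\in\mathcal F}\big(\bar T(F)-T(F)-\alpha\|F\|_1\big)\ge0.$$

We use the contraction inequality in the following form (Meir and Zhang, 2003). For a 1-Lipschitz function $\phi$ and arbitrary functionals $t_I$ and $D$,

$$E_\sigma\sup_F\Big(D(F)+\sum_I\sigma_I\phi(t_I(F))\Big)\le E_\sigma\sup_F\Big(D(F)+\sum_I\sigma_It_I(F)\Big).$$

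Symmetrization followed by contraction gives

$$EW_T\le2E\sup_{F\in\mathcal F}\Big(\frac1m\sum_I\sigma_I\Lambda_IF-\frac\alpha2\|F\|_1\Big).$$

Split $\Lambda_I$ into its $k+1$ terms and divide the offset equally among them. By (a) and (b), Lemma 3 applies to each term. Hence $EW_T\le Cm^{-s/d}\le C\delta_n$.

On $B$ we have $|F|\le Cn^{-\lceil s\rceil}\le C\delta_n$. Insert $\bar T\le T+\alpha\|F\|_1+W_T$ in (10) and absorb the term $\frac12\|F\|_1$. When $N\le n$, every admissible $f$ satisfies

$$\|F\|_1\le C\Big(\delta_n+\delta_n\frac{N_*}m+\sum_TW_T\Big).\tag{11}$$

The right-hand side does not depend on $f$ and has expectation at most $C\delta_n$.

**The ranking risk.** Let $\rho>0$ be a small constant. Except with probability $Ce^{-cn}$, we have $N\le n$ and each point of $\Omega$ is within $\rho$ of one of $X_1,\dots,X_N$. Both $u$ and every admissible $f$ are Lipschitz. Passing to the nearest observations and summing the first constraints of (2), we obtain

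$$f(x)-f(x')\ge\frac{u(x)-u(x')}{2K}\quad\text{whenever }u(x)-u(x')\ge C_2\rho,\tag{12}$$

with $C_2$ independent of $\rho$. Take $C_2\rho\le\tau/4$. Averaging (12) over $\xi$ gives $G(z+C_2\rho)-G(z)\ge C_2\rho/(2K)$ for $z\in J'=[z_*-\tau/2,z_*+\tau/2]$. Since $G'$ is Hölder of order $1/2$, a small enough $\rho$ ensures $G'\ge1/(4K)$ on $J'$.

On $J'$ we also have $\chi\ge c$. A misranked pair with both utilities in $J'$ must therefore satisfy

$$|u(x)-u(x')|\le C\max\{|F(x)|,|F(x')|\}.$$

As $X$ and $u(X)$ have bounded densities, such pairs have probability at most $C\|F\|_1$.

Finally, let $z_*$ range over a $\tau/4$-net of $\{z:\eta\le\Phi(z)\le1-\eta\}$ with at most $C$ points. By (12), a misranked pair has utility gap below $\tau/4$. If it is counted in $\mathcal R_\eta$, both of its utilities lie in one of the intervals $J'$. Summing (11) over the net completes the proof. ∎

### A.5 The Upper Bound of Theorem 1

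For $u(x)=w_0^Tx$, inequality (6) is automatic. Some coordinate of $w_0$, say the first, has modulus at least $d^{-1/2}$. So there is a reference box around the centre of $\Omega$. Write

$$f(x)=a\,u(x)+\omega^T\xi,\qquad\xi=(x_2,\dots,x_d),$$

and use exponent one in $\chi$. Then $G$ is affine with slope $a$, and $F=\chi(u)\,\omega^T(\xi-\bar\xi)$, where $\bar\xi$ is the centre of $\Xi$. Consequently $\|F\|_1\asymp\|\omega\|_2$ and $\int_B|F|\le C\|\omega\|_2/n$.

Apply Subsection A.3 with $\theta=\lambda n^r\varepsilon_n$. By (4), $m=nV(\theta)$ tends to $\lambda/(q-1)!$. Since $G\circ g$ is $C^r$, inequalities (9) and (10) hold.

Here $\Lambda_IF=\omega^Tb_I$, where $b_I$ is bounded and vanishes on inactive bins. Symmetrization and contraction give

$$E\sup_{\|\omega\|_2\le1}\big(\bar T(F)-T(F)\big)\le\frac2mE\Big\|\sum_I\sigma_Ib_I\Big\|_2\le Cm^{-1/2}.$$

By Markov's inequality and homogeneity, all four statistics satisfy $\bar T(F)-T(F)\le\alpha\|F\|_1$ for every $\omega$, except with probability $Cm^{-1/2}$. Chebyshev's inequality, applied to each family, gives $N_*\le Cm$ except with probability $C/m$.

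On these events and $\{N\le n\}$, (10) gives $\|\omega\|_2\le C\lambda\varepsilon_n$ for $\hat f$. By (12), $a\ge1/(2K)$ with probability tending to one. Since $\hat w=aw_0+(0,\omega)$, the claim follows. ∎

## Appendix B. Lower Bounds

### B.1 A Random Transformation

Fix $\beta\in(r-q,1)$ and a smooth function $\varphi$ which equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Consider indices $a=(w,l,e)$ with $w\in\{2^{-j}/n:j\ge0\}$, $l\in\mathbb Z$ and $e\in\{0,\dots,q\}$. Define

$$\varphi_a(z)=c_1n^{-r}(nw)^{q+\beta}\,(z/w-l)^e\,\varphi(z/w-l),\qquad h(z)=z+\sum_a\zeta_a\varphi_a(z).$$

The $\zeta_a$ are independent with density $p(\zeta)=2\sin^2(\pi\zeta)$ on $[0,1]$. This density vanishes at the endpoints and has finite Fisher information. The indices sharing $(w,l)$ form a *block*, whose interval is $[(l-2)w,(l+2)w]$.

The intervals at one scale have bounded overlap. The terms at scale $w$ thus sum to a function whose first derivative and $C^r$ constant are at most $Cc_1(nw)^{q+\beta-r}$. These bounds form a convergent geometric series. For small $c_1$, therefore, $h$ is continuously differentiable, $1/2\le h'\le3/2$, and $h$ is $C^r$ with a bounded constant. The same smoothness holds for its inverse. So $h\in\mathcal T_r$ for all values of the $\zeta_a$, provided $K$ is large enough.

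**Lemma 4 (Indistinguishability)** *Let $X$ be uniform on $\Omega$, and let $u_0(X)$ have density at most 2. Suppose that $|u_1-u_0|\le\theta n^{-r}$ for some $\theta>0$, and that $u_1=u_0$ outside a set $Q$ of volume $\mu$. Let $P_j$ be the law of the sample under $u_j$ and the random $h$. Then*

$$\mathrm{TV}(P_0,P_1)\le C\sqrt{n\mu V(\theta)}.$$

**Proof** We move the utilities from $u_0$ to $u_1$ and express this motion as a change of the coefficients $\zeta_a$. The cost is bounded by integration by parts, as in Malliavin calculus.

*Step 1: spacings.* Put $z_i=u_0(X_i)$. For a fixed $i$, let $v_1\le\dots\le v_{q+1}$ be the smallest $q+1$ of the numbers $\min\{1,n|z_j-z_i|\}$, $j\ne i$. Define

$$\kappa_i=v_1\cdots v_q\,v_{q+1}^\beta.$$

Given $X_i$, the variables $n|z_j-z_i|$ are independent with densities at most $4/n$. Distinguish how many of the $v_j$ are below one, and take a union bound over the corresponding indices. By (4),

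$$P(\kappa_i\le t\mid X_i)\le CV(t)+C\int_0^1V(tv^{-\beta})\,dv\le CV(t).$$

Let $\mathcal I=\{i:X_i\in Q\}$ and $Z=\sum_{i\in\mathcal I}\min\{1,(4\theta/\kappa_i)^2\}$. Integrating the tail bound gives

$$EZ\le Cn\mu\int_0^1V(4\theta/\sqrt x)\,dx\le Cn\mu V(\theta).$$

By Jensen's inequality, it suffices to show that the total variation given the covariates is at most $C\sqrt Z$. We may assume $Z<1$.

Put $\Delta_i=u_1(X_i)-u_0(X_i)$ and $z_i(t)=z_i+t\Delta_i$ for $0\le t\le1$. For $i\in\mathcal I$ we have $v_1\ge\kappa_i>4\theta$. So every other point starts at distance more than $4\theta/n$ from $z_i$, while distances change by at most $2\theta/n$. Hence $\kappa_i$ decreases by at most a constant factor along the path. In the next two steps, $t$ is fixed and $z_i,v_j,\kappa_i$ refer to time $t$.

*Step 2: moving one outcome.* For $i\in\mathcal I$, choose a block with $v_{q+1}/8<nw\le v_{q+1}/4$ and $|z_i-lw|\le w$. Every point of its interval is at distance less than $v_{q+1}/n$ from $z_i$. At most $q$ other points $z_j$ are this close to $z_i$. Form the product over these points,

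$$\prod_j\frac{z-z_j}{z_i-z_j}.$$

As a polynomial in $z/w-l$, it has coefficients bounded by $Cv_{q+1}^q/(v_1\cdots v_q)$. Multiplying it by $\varphi(z/w-l)$ yields a vector $b_i$, supported on the chosen block, such that

$$\sum_ab_{i,a}\varphi_a(z_j)=1\{j=i\}\quad(1\le j\le n),\qquad\|b_i\|_2\le Cn^r/\kappa_i.\tag{13}$$

*Step 3: integration by parts.* Let $Y(t)=(h(z_j(t)))_{j\le n}$, write $\partial_a=\partial/\partial\zeta_a$, and put

$$W_a=\sum_{i\in\mathcal I}\Delta_ih'(z_i)b_{i,a},\qquad D_a=\partial_aW_a+W_a\frac{p'(\zeta_a)}{p(\zeta_a)}.$$

Only finitely many $W_a$ are nonzero, and each is affine in the coefficients. By (13), $\partial_tY=\sum_aW_a\partial_aY$. For a smooth compactly supported $\Psi$ with $|\Psi|\le1$, integration by parts gives

$$\Big|\frac d{dt}E\Psi(Y(t))\Big|=\Big|E\Big[\Psi(Y(t))\sum_aD_a\Big]\Big|\le\Big(E\Big(\sum_aD_a\Big)^2\Big)^{1/2}.\tag{14}$$

For $a\ne a'$, two integrations by parts give $E[D_aD_{a'}]=E[\partial_{a'}W_a\,\partial_aW_{a'}]$. Finite Fisher information gives $ED_a^2\le2(\partial_aW_a)^2+C\sup W_a^2$.

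Call $i,j\in\mathcal I$ *linked* if each of $z_i,z_j$ lies in the interval of the block chosen for the other. Each index is linked to at most $q+1$ indices, including itself, and indices with the same block are linked. Moreover,

$$\partial_{a'}W_a=\sum_{i\in\mathcal I}\Delta_i\varphi_{a'}'(z_i)b_{i,a},$$

and $h'$ and all $\varphi_{a'}'$ are bounded by a constant. Only linked pairs contribute when the products above are expanded. Thus

$$E\Big(\sum_aD_a\Big)^2\le C\theta^2n^{-2r}\sum_{i,j\text{ linked}}\|b_i\|_2\|b_j\|_2\le C\sum_{i\in\mathcal I}\frac{\theta^2}{\kappa_i^2}\le CZ.$$

Integrating (14) over $t\in[0,1]$ completes the proof. ∎

The rest of this Appendix uses the reductions of Le Cam and Assouad (see Tsybakov, 2009). In both, $X$ is uniform on $\Omega$, and the worst case over $h$ is bounded below by the average over the random $h$.

### B.2 The Lower Bound of Theorem 1

Take $w_0=(1,0,\dots,0)^T$ and a unit vector $w_1$ with $\|w_1-w_0\|_2=c_2\varepsilon_n$. Apply Lemma 4 with $\mu=1$ and $\theta=\sqrt d\,c_2n^r\varepsilon_n$. By (4), for large $n$ the total variation is at most $C\sqrt{c_2}$, which is at most $1/2$ for small $c_2$. Under one of the two laws, any estimator then has error at least $c_2\varepsilon_n/2$ with probability at least $1/4$. ∎

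### B.3 The Lower Bound of Theorem 2

Let $A$ be the cube with centre $(\frac34,\frac14,\frac12,\dots,\frac12)$ and half-side $t_0=1/(20d)$. Put $b=c_3\delta_n^{1/s}$ with $c_3\le1$, and place $\asymp b^{-d}$ disjoint cubes $Q$ of side $b$ in $A$. Let $\phi_Q:\Omega\to[0,1]$ be rescaled copies of a fixed smooth function, supported inside $Q$ and equal to one on the concentric cube $Q^\circ$ of side $b/2$. For a binary vector $\omega$, define

$$u_\omega(x)=\sum_jx_j+b^s\sum_Q\omega_Q\phi_Q(x).$$

The perturbation has $H^t$ norm at most $Cb^{s-t}$ for integer $t$, so $\|u_\omega\|\le C$ by interpolation. For large $n$, $\partial_ju_\omega\ge1/2$ for every $j$, and $u_\omega(X)$ has density at most 2. All these models belong to $\mathcal P_{r,s}$.

If two vectors $\omega$ differ in one coordinate, Lemma 4 and (5) bound the total variation between their laws by $C\sqrt{b^dm}\le Cc_3^{d/2}$. Choose $c_3$ so that this is at most $1/2$.

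Let $B_Q$ be the set of pairs $(x,x')$ such that

- $x\in Q^\circ$;
- $(x_2',\dots,x_d')$ is within $t_0$ of $(\frac34,\frac12,\dots,\frac12)$ in each coordinate;
- $0<\sum_jx_j'-\sum_jx_j<b^s$.

Then $|x_1'-\frac14|\le2dt_0+b^s$, so $x'\in\Omega\setminus A$. The sets $B_Q$ are disjoint and have volume at least $cb^{d+s}$. Since $\sum_jX_j$ has median $d/2$ and density at most one, $\Phi(u_\omega(x))\in[\frac14,\frac34]$ for large $n$. These pairs are therefore counted in $\mathcal R_\eta$.

The true order of a pair in $B_Q$ is reversed when $\omega_Q$ is flipped. For any estimator, the probabilities of misranking that pair under the two laws sum to at least $1/2$. Averaging over $\omega$ bounds the expected risk below by

$$\tfrac14\sum_Q\operatorname{vol}(B_Q)\ge cb^s\ge c\delta_n.\qquad∎$$

## Appendix C. The Untrimmed Risk

This Appendix proves Corollary 1. The lower bound follows from Subsection B.3, because its utilities satisfy $\partial_ju\ge1/2$ and $\mathcal R\ge\mathcal R_\eta$.

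For the upper bound, we control the pairs with both outcomes below the $\eta$-quantile, for a small constant $\eta$. The upper tail is symmetric, and Theorem 2 covers all other pairs.

**Rescaling.** For dyadic $\rho\le1$, let $Q_\rho=[0,\rho]^d$ and $p_\rho=P(X\in Q_\rho)\le K\rho^d$. Condition on $X\in Q_\rho$, and replace $X$ by $X/\rho$ and $Y$ by $(Y-h(u(0)))/\rho$. Replace each function $f$, including $u$, by

$$f_\rho(x)=\frac{f(\rho x)-f(0)}\rho.$$

We have $\|f_\rho\|_\infty\le C\|f\|$ and $|f_\rho|_{H^s}\le\rho^{s-1-d/2}|f|_{H^s}$, so $\|f_\rho\|\le C\|f\|$. The Lipschitz constants of $h$ and $h^{-1}$, the bounds $\partial_ju\ge1/K$ and the MINLIP constraints are preserved. The rescaled covariate has density between $K^{-2}$ and $K^2$, and the rescaled utility has density at most $K^3$.

Theorem 2, with a larger $K$ independent of $\rho$, therefore applies to the $N_\rho$ observations in $Q_\rho$, and $\hat f_\rho$ is admissible for them. Its expected trimmed risk in the rescaled model is at most

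$$C\,E(1+N_\rho)^{-a}\le C(np_\rho)^{-a}.$$

Here we used $a<2$ and the binomial bound $E(1+N_\rho)^{-2}\le2(np_\rho)^{-2}$.

**Covering the tail.** For a constant $L$, we have $\|x\|_\infty/K\le u(x)-u(0)\le L\|x\|_\infty$. Take a pair in the lower tail and put $z=\max\{u(x),u(x')\}-u(0)$, which is positive for almost every pair. If $\eta$ is small, then $z\le1/(4K)$. Choose a dyadic $\rho\in[2Kz,4Kz)$. Then

$$[0,\rho/(4KL)]^d\subset\{u\le u(0)+z\}\subset[0,\rho/2]^d.$$

So both points lie in $Q_\rho$. Conditionally on $Q_\rho$, the higher one has quantile between $K^{-2}(4KL)^{-d}$ and $1-K^{-2}/2$. For small $\eta$, the pair is therefore counted in the trimmed risk at scale $\rho$.

The expected contribution of the lower tail is thus at most

$$C\sum_\rho p_\rho^2(np_\rho)^{-a}\le Cn^{-a}\sum_\rho\rho^{d(2-a)}\le Cn^{-a}.\qquad∎$$
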